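# Separating age and period effects in the force of infection with a single survey of antibody concentrations

Claude

*Autonomous unpublished manuscript*

## Abstract

A single seroprevalence survey cannot tell whether the risk of infection varies with age or has changed over time. We show that quantitative antibody levels can. Suppose that infections form a Poisson process whose rate is the product of an unknown age effect and an unknown period effect, each with $p\ge2$ derivatives, and that all ages from birth are sampled. Suppose also that the antibody response is smooth, distinguishes a recent infection from an old one, and is known up to finitely many parameters satisfying non-degeneracy conditions. Then one survey identifies both effects and the response parameters. Away from birth and from the survey date, the minimax uniform rate for the force of infection is $(\log n/n)^{p/(2p+3)}$, as it is when the age effect and the response are known. At the survey date the minimax rate is $n^{-p/(2p+5)}$. One histogram-based estimator attains both rates. We verify the conditions for a boosting and waning version of the latent Beta model of Giorgi and Wallin, with all seven assay and kinetic parameters unknown. We also prove identification for two classes of nonparametric kinetics. In one of them, where boosts add on a known scale, the survey determines the entire age–time surface without any product structure.

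## 1 Introduction

Serological surveys are used to reconstruct the force of infection, the rate at which individuals are infected at a given age and date. The classical analysis labels each individual as seronegative or seropositive and fits a catalytic model to the age profile of seroprevalence (Keiding, 1991; Hens et al., 2010; Kamau et al., 2025). This profile is a single function of age, and it cannot determine both an age effect and a period effect. A steep rise at age ten may mean that ten-year-olds are heavily exposed, or that transmission was intense ten years ago. Methods that separate the two effects therefore rely on samples collected at several dates (Ades and Nokes, 1993; Nagelkerke et al., 1999).

Giorgi and Wallin (2025) replace the two serological classes by a continuous latent seroreactivity, an approach they have since extended to two antigens and to spatial data (Giorgi and Wallin, 2026). In their analysis of malaria serology they find a change in the antibody distribution near twelve years of age. They offer school-age exposure, immune maturation and past changes in transmission as possible causes, and conclude that longitudinal or historical data would be needed to choose among them. This raises a basic question about the continuous approach. Does it only improve fit and precision, or does it reveal features of transmission that serostatus cannot reveal at any sample size?

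In this paper, we show that it separates age from period. For a general class of response mechanisms, subject to the assumptions of Section 4, we prove that the age-specific histograms from one survey determine both effects in a proportional model. We also find the optimal rates of estimation. For past transmission, the unknown age effect and the unknown response parameters cost nothing in rate. For current transmission, the unknown age effect costs a power of $n$, which we determine exactly.

The idea that a waning antibody level records the time since infection is well established. Teunis et al. (2012) use it to estimate infection rates, with kinetics calibrated on longitudinal data. Boosting and waning models for cross-sectional antibody levels were developed by de Graaf et al. (2014), Yman et al. (2016) and Pothin et al. (2016). Kucharski et al. (2018) and Hay et al. (2020) reconstruct infection histories by Bayesian computation. On the theoretical side, Dharmawan and Chin (2026) study identifiability and its limits in a static Beta-weighted Gaussian model. To our knowledge, no earlier work proves that nonparametric age and period effects are jointly identified by the antibody levels of one survey, or gives the corresponding minimax rates.

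Section 2 adds infection histories to the latent variable framework, and Section 3 introduces the age and period effects. Section 4 contains the main theorems. Section 5 treats nonparametric kinetics, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 A latent variable framework with infection histories

### 2.1 General formulation

We observe $n$ independent pairs $(a_i,Y_i)$ of age and antibody measurement, all collected at the same date, with $a_i\in[0,A]$. Let $\lambda(u,s)$ be the force of infection at age $u$, at a time $s$ years before the survey. We call $s$ the *lag*. For an individual aged $a$, the lags of past infections form a Poisson process on $[0,a]$ with intensity $\lambda_a(s)=\lambda(a-s,s)$. We write $\Lambda(a)=\int_0^a\lambda_a(s)\,ds$.

Given exactly $j$ infections, at lags $s_1\le\dots\le s_j$, the measurement has density
$$k_j(y;\zeta,a,\tau_1,\dots,\tau_j),\qquad \tau_i=rs_i .$$
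Here $r>0$ is the waning rate, and the finite-dimensional vector $\zeta$ contains the assay and boosting parameters. We put $\vartheta=(\zeta,r)$. The density of $Y$ at age $a$ is
$$
f(y\mid a)=e^{-\Lambda(a)}\sum_{j\ge0}\int_{0<s_1<\dots<s_j<a}k_j(y;\zeta,a,rs_1,\dots,rs_j)\prod_{i=1}^j\lambda_a(s_i)\,ds. \tag{1}
$$
This formulation does not require successive infections to act additively, or the antibody level to be a Markov process.

### 2.2 The Beta boosting model

Our main example uses the observation model of Giorgi and Wallin (2025). Given a latent seroreactivity $T\in[0,1]$,
$$
Y\mid T=t\ \sim\ \mathcal N\big((1-t)\mu_0+t\mu_1,\ (1-t)\sigma_0^2+t\sigma_1^2\big). \tag{2}
$$
We let each infection add a boost to an underlying concentration $X$, which decays exponentially and is seen through a saturating response:
$$
T=1-e^{-X},\qquad X=\sum_iB_ie^{-rs_i},\qquad U_i=1-e^{-B_i}\sim\mathrm{Beta}(\alpha,\beta). \tag{3}
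$$
The boosts are independent of each other and of the infection times. We take $\zeta=(\mu_0,\mu_1,\sigma_0,\sigma_1,\alpha,\beta)$, with $\mu_0<\mu_1$ and $0<\sigma_1<\sigma_0$, and call (2)–(3) the *Beta boosting model*.

This model connects three familiar specifications. Immediately after a first infection, $Y$ follows the latent Beta model. Under a constant force of infection, $\mathbb E[X\mid a]$ is proportional to the antibody acquisition curve $1-e^{-ra}$, and $P(T>0\mid a)$ is the catalytic curve $1-e^{-\lambda a}$.

## 3 Modelling age and period dependency

We use the proportional specification
$$
\log\lambda(u,s)=\eta(u)+\rho(s),\qquad \rho(A)=0, \tag{4}
$$
where $\eta$ is the age effect and $\rho$ is the period effect. The constraint only fixes an additive constant. The full parameter is $\theta=(\vartheta,\eta,\rho)$.

The central quantity is the effect of one additional infection. Let $D(y;a,s)$ be the change in $f(y\mid a)$ when an infection at lag $s$ is added to the random history. For a newborn we also define
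$$
d_0(y)=k_1(y;\zeta,0,0)-k_0(y;\zeta,0),\qquad d_1(y)=\partial_\tau k_1(y;\zeta,0,0).
$$
These describe the first boost and its initial waning.

To see why separation is possible, consider cohorts in order of increasing age. Two new unknowns enter at age $a$. The value $\eta(a)$ governs infections that have just occurred, and moves the antibody distribution in the direction $D(\cdot\,;a,0)$. The value $\rho(a)$ governs infections at birth, and moves it in the direction $D(\cdot\,;a,a)$. For a binary outcome these directions are necessarily parallel. For a quantitative outcome, waning can make them linearly independent.

The main obstacle is that the two directions always coincide at $a=0$, so this recursion is singular where it starts. The problem is also nonlinear, and the directions depend on the unknown $\vartheta$. Lemma A.2 removes the singularity by an exact change of variables that does not depend on the response mechanism.

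## 4 Inference

We write $\|g\|_l$ for the largest supremum norm of $g$ and its weak derivatives up to order $l$. Given a partition of the real line into finitely many bins, let $m_\theta(a)$ be the vector of bin probabilities at age $a$. We measure errors in the force of infection by
$$
\mathcal L(\tilde\lambda,\lambda)=\sup_{u,s\ge0,\ u+s\le A}\ \min(u,s)\,\big|\log\tilde\lambda(u,s)-\log\lambda(u,s)\big| .
$$
This loss controls the uniform error on every region bounded away from birth and from the survey date.

### 4.1 Identification from age-specific histograms

**Assumption 1.** Fix an integer $p\ge2$ and a constant $L>0$.

**A1. Compactness and design.** The parameter space $\Theta$ consists of all $\theta$ with $\zeta$ in a compact convex set, $r\in[r_0,r_1]\subset(0,\infty)$, $\|\eta\|_p\le L$, $\|\rho\|_p\le L$ and $\rho(A)=0$. Ages have a known density $q$, bounded away from zero and infinity on $[0,A]$.

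**A2. Smoothness.** Each $k_j$ is $p+1$ times continuously differentiable in $(\zeta,a,\tau)$ on the region $0\le\tau_1\le\dots\le\tau_j\le r_1A$. The function and these partial derivatives are bounded by $C_0^j\Phi(y)$, where $\Phi$ is integrable. For some admissible $\zeta^*$, $\sup_a\int\Phi^2(y)/k_0(y;\zeta^*,a)\,dy<\infty$.

**A3. Recency.** For every $\theta$ and every $a\in(0,A]$, the functions $D(\cdot\,;a,0)$ and $D(\cdot\,;a,a)$ are linearly independent. So are $d_0$ and $d_1$.

**A4. First response.** The map $(\zeta,c)\mapsto(k_0,\ \partial_ak_0+c\,d_0)|_{a=0}$, for $c>0$ and with values in $L^1\times L^1$, is one-to-one. Its derivative is one-to-one at every point.

**A5. Waning rate.** Either $r$ is known, or for every $\theta$ there is an age $a>0$ at which the functions $s\mapsto\int\varphi(y)D(y;a,s)\,dy$, with $\int|\varphi|\Phi<\infty$, are dense in $C^1[0,a]$.

If the response mechanism is known, A4 and A5 impose nothing further. The last part of A2 is used only for lower bounds. In Appendix B we show that **the Beta boosting model satisfies A2–A5 whenever A1 holds**, with all seven of its parameters unknown.

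**Theorem 4.1.** *Under A1–A5, there are a partition of the real line into finitely many intervals and a constant $C$ such that, for all $\theta,\tilde\theta\in\Theta$,*
$$
|\tilde\vartheta-\vartheta|+\mathcal L(\tilde\lambda,\lambda)\le C\,\|m_{\tilde\theta}-m_\theta\|_1 . \tag{5}
$$
*In particular, one survey identifies the age effect, the period effect and the response parameters.*

*Conversely, assume A1–A2, and suppose that $D(\cdot\,;a,0)$ and $D(\cdot\,;a,a)$ are linearly dependent for some $a\in(0,A)$ and some $\theta$ with $\|\eta\|_p,\|\rho\|_p<L$. Then (5) fails for every partition and every $C$.*

Inequality (5) is global, and it involves only one derivative with respect to age. One derivative is also what the simple catalytic model needs to recover a force of infection from seroprevalence.

### 4.2 Optimality of a histogram-based estimator

We fix the bins of Theorem 4.1, let $H_i$ be the vector of bin indicators of $Y_i$, and put
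$$
\varepsilon_n=(\log n/n)^{p/(2p+3)},\qquad h_n=n^{-1/(2p+5)} .
$$
We first smooth the histograms over age. Divide $[0,A]$ into $\lceil(n/\log n)^{1/(2p+3)}\rceil$ equal bands. Let $\{P_k\}$ be the orthonormal Legendre polynomials of degree at most $p$ on these bands, and set
$$
\widehat m(a)=\sum_kP_k(a)\,\frac1n\sum_{i=1}^n\frac{H_iP_k(a_i)}{q(a_i)} .
$$
Derivatives of $\widehat m$ are taken within bands.

One further summary is used for the survey date. Choose a smooth function $\omega$ on $[0,\infty)$ that vanishes near $0$, equals $1$ on $[1,\infty)$, and satisfies $\int x^i\omega'(x)\,dx=0$ for $1\le i<p$. With $\chi(a)=\omega(a/h_n)/a$, define
$$
\ell_\theta=\int_0^Am_\theta(a)\chi''(a)\,da,\qquad \widehat\ell=\frac1n\sum_{i=1}^n\frac{H_i\chi''(a_i)}{q(a_i)} .
$$
The estimator $\widehat\theta$ minimises over $\Theta$ the criterion
$$
Q(\theta)=\varepsilon_n^{-1}\|\widehat m-m_\theta\|_1+h_n^{-p}\,|\widehat\ell-\ell_\theta| .
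$$

**Theorem 4.2.** *Under A1–A5, the following bounds hold for all large $n$, with positive constants $c,C$ that do not depend on $n$. The infima are over all estimators based on the unbinned data.*

*(a) For the past force of infection,*
$$
c\,\varepsilon_n\le\inf_{\tilde\lambda}\sup_{\theta\in\Theta}\mathbb E\,\mathcal L(\tilde\lambda,\lambda)\le\sup_{\theta\in\Theta}\mathbb E\big\{\mathcal L(\widehat\lambda,\lambda)+|\widehat\vartheta-\vartheta|\big\}\le C\varepsilon_n .
$$
*The lower bound remains valid when it is known that $\eta=0$ and $\vartheta=(\zeta^*,r_0)$.*

*(b) For the current force of infection at a fixed age $u\in(0,A]$, with constants depending on $u$,*
$$
c\,n^{-\frac p{2p+5}}\le\inf_{\tilde\lambda}\sup_{\theta\in\Theta}\mathbb E\Big|\log\frac{\tilde\lambda(u,0)}{\lambda(u,0)}\Big|\le\sup_{\theta\in\Theta}\mathbb E\Big|\log\frac{\widehat\lambda(u,0)}{\lambda(u,0)}\Big|\le C\,n^{-\frac p{2p+5}} .
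$$

The slower rate in (b) has a simple source. A very recent change in transmission can be offset by an opposite change in the exposure of infants, whose infections have had little time to wane. If $\eta$ is known, inequality (15) below gives the upper bound $\varepsilon_n$ at the survey date as well.

### 4.3 Comparison with dichotomised data

The classical confounding persists in our framework if the measurement is reduced to serostatus, even when the response mechanism is known.

**Proposition 4.3.** *Assume A1–A2. Fix $\theta$ and a set $S$ such that $\int_SD(y;a,0)\,dy\ne0$ for all $a\in[0,A]$. For every smooth $\tilde\rho$ with $\|\tilde\rho-\rho\|_1$ sufficiently small, there is an $\tilde\eta$ with $\|\tilde\eta\|_p<\infty$ such that $(\vartheta,\tilde\eta,\tilde\rho)$ and $\theta$ give the same seroprevalence $P(Y\in S\mid a)$ at every age.*

The hypothesis says that a fresh infection changes the probability of testing positive. In the Beta boosting model it holds for every cut-off not exceeding $\mu_1$.

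## 5 Identification with nonparametric kinetics

We now remove the parametric description of the response. In this section $Y$ follows (2), with unknown $\mu_0<\mu_1$ and $0<\sigma_1\le\sigma_0$. Assumption 1 is not used.

### 5.1 An unknown boosting rule

Suppose that $T\in[0,1)$ is zero at birth and decays between infections according to $dT/dt=-\nu(T)$. The function $\nu$ is continuously differentiable, with $\nu(0)=0$ and $\nu>0$ on $(0,1)$. The first infection takes $T$ to a value $U$, independent of age and of the infection times, whose support has a smallest point $b>0$. Later infections never lower $T$ and leave it at or above $b$. They are otherwise arbitrary.

**Theorem 5.1.** *Under these conditions, let $\lambda$ satisfy (4) with $\eta$ and $\rho$ continuously differentiable. The laws of $Y$ at ages $a\in(0,A]$ determine $\eta$ and $\rho$, without knowledge of $\nu$, the law of $U$, the rule for later infections or the assay parameters.*

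### 5.2 An arbitrary age–time surface

When boosts are additive, the proportional structure is not needed. Let
$$
T=1-e^{-X},\qquad X=\sum_iB_i\exp\{-R_i\,\tau(s_i)\}. \tag{6}
$$
The pairs $(B_i,R_i)$ are positive, independent and identically distributed, and independent of age and of the infection times. We assume that $(\log B,R)$ has a finite moment generating function near the origin. The waning profile $\tau$ is continuous and strictly increasing, with $\tau(s)/s\to1$ as $s\to0$.

**Theorem 5.2.** *Let $\lambda$ be any continuous positive function on $\{u,s\ge0,\ u+s\le A\}$.*

*(a) In model (6), the laws of $Y$ at ages $a\in(0,A]$ determine $\lambda$, the profile $\tau$ on $[0,A]$, the joint law of $(B,R)$ and the four assay parameters.*

*(b) Within the Beta boosting model, the law of $Y$ at any one age $a>0$ determines all seven parameters and the history $\lambda_a$ of that cohort.*

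*(c) In the Beta boosting model with known parameters, consider estimating $\log\lambda$ at an interior point over the class $\|\log\lambda\|_p\le L$. The minimax absolute error is not $O(n^{-c})$ for any $c>0$.*

Thus the Beta boosting model has three regimes. Serostatus does not identify even a proportional force of infection. Quantitative levels identify an arbitrary surface, but at no polynomial rate. Quantitative levels combined with proportionality give the rates of Theorem 4.2.

## 6 Discussion

Our results give a reason for modelling seroreactivity as a continuum that goes beyond goodness of fit. Of the three explanations considered by Giorgi and Wallin (2025), age-specific exposure and past changes in transmission can be separated by one survey under our assumptions. Immune maturation is covered only when its form is specified, as in (1). A response that depends on age in an arbitrary unknown way can reproduce any data.

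There are several other limitations. We assume Poisson infections, and no migration or mortality related to infection. Theorems 4.1 and 4.2 use all ages from birth, so maternal antibodies would have to be modelled through the $k_j$, and Assumption 1 checked for that model. Theorem 5.2(b) shows that infants are not needed for identification in the Beta boosting model, but we have no rate for surveys that exclude them.

The bins and constants in Theorem 4.1 come from a compactness argument, and the estimator uses $p$ and $L$. The theorems therefore do not say how large a particular survey must be. That question requires a numerical study for the antigen and assay concerned.

## Appendix A. Proofs of the results in Section 4

Constants do not depend on $\theta$, $y$ or $n$. We give $\eta$ and $\rho$ the $C^1$ topology, which makes the convex set $\Theta$ compact. To *bin* a function of $y$ is to integrate it over each bin. We keep the same symbol for the resulting vector and use the $\ell^1$ norm, so that merging bins cannot increase a norm.

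### A.1 Regularity

**Lemma A.1.** *Assume A1–A2.*

*(i) $\|f(y\mid\cdot)\|_{p+1}$, $\|\partial_\vartheta f(y\mid\cdot)\|_2$ and $\|D(y;\cdot,\cdot)\|_2$ are at most $C\Phi(y)$. These three functions and their first derivatives in $a$ and $s$ are jointly continuous in $(\theta,a,s)$.*

*(ii) $D(\cdot\,;0,0)=d_0$ and $\partial_sD(\cdot\,;0,0)=rd_1$.*

*(iii) A bounded infinitesimal change $\dot\lambda_a$ in the intensity changes $f$ by $\dot f$, where*
$$
\dot f(y\mid a)=\int_0^a\dot\lambda_a(s)D(y;a,s)\,ds.\qquad\text{Also}\qquad r\,\partial_rf(y\mid a)=\int_0^as\lambda_a(s)\,\partial_sD(y;a,s)\,ds. \tag{7}
$$

*Proof.* Both $\Lambda$ and the terms of (1) have the form
$$
I(a)=\int_{0<s_1<\dots<s_j<a}k(a,s)\prod_{i=1}^jF_i(a-s_i)\,g_i(s_i)\,ds .
$$
By mollification, we may take $F_i$ and $g_i$ smooth when bounding derivatives. Differentiating with the variables $a-s_i$ held fixed gives
$$
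I'(a)=F_1(a)g_1(0)I_0(a)+I_1(a)+\sum_{i=1}^jI_{2,i}(a). \tag{8}
$$
Here $I_0$ is a $(j-1)$-fold integral of the same form, with kernel $k(a,0,s_2,\dots,s_j)$. The integral $I_1$ has kernel $(\partial_a+\sum_i\partial_{s_i})k$, and $I_{2,i}$ has $g_i'$ in place of $g_i$. The simplex has volume $a^j/j!$, so induction on $l$ yields
$$
\|I\|_l\le\frac{C_l^{\,j+1}}{j!}\,\|k\|_l\prod_i\|F_i\|_{\max(l-1,0)}\,\|g_i\|_l . \tag{9}
$$

Differentiating instead with the $s_i$ held fixed gives the analogue of (8) with boundary factor $F_j(0)g_j(a)$ and with derivatives falling on the $F_i$. Applying (9) with $l=p$ to its terms gives
$$
\|I\|_{p+1}\le\frac{C^{j+1}}{j!}\,\|k\|_{p+1}\prod_i\|F_i\|_p\|g_i\|_p .
$$
Take $F_i=e^\eta$ and $g_i=e^\rho$, and sum over $j$. This bounds $f$, and (9) with $l=2$ bounds $\partial_\vartheta f$.

Next, expand $f+D$ according to the numbers $i$ and $j$ of infections in $(0,s)$ and $(s,a)$. Rescale both intervals to $(0,1)$. Each term becomes $e^{-\Lambda(a)}s^i(a-s)^j$ times an integral over a fixed set of volume $1/(i!\,j!)$. The integrand and its first two derivatives in $(a,s)$ are bounded by $C^{i+j+1}\Phi(y)$, which gives the bound on $D$.

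The three functions are jointly continuous by dominated convergence. Continuity of their first derivatives then follows from the second-derivative bounds and the Arzelà–Ascoli theorem. This proves (i).

At $a=s=0$, the term $i=j=0$ contributes $rd_1$ to $\partial_sD$. The two terms with $i+j=1$ contribute opposite amounts, and the others contribute nothing. This proves (ii).

For (iii), write $f=\mathbb E\,k(N)$, where $N$ is the set of infection lags. We use Mecke's formula (Last and Penrose, 2017, Theorem 4.1),
$$
\mathbb E\sum_{s\in N}F(s,N)=\int_0^a\mathbb E\,F(s,N\cup\{s\})\,\lambda_a(s)\,ds .
$$
Termwise differentiation of (1) gives
$$
\dot f=\mathbb E\Big[k(N)\sum_{s\in N}\frac{\dot\lambda_a(s)}{\lambda_a(s)}\Big]-f\int_0^a\dot\lambda_a,\qquad r\,\partial_rf=\mathbb E\sum_{s\in N}s\,\partial_sk(N).
$$
Mecke's formula turns these into (7). In the second identity, $\partial_s$ commutes with the expectation because $s\mapsto k(N\cup\{s\})$ is Lipschitz with an integrable constant. ∎

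### A.2 Reduction to a regular Volterra system

For two parameter values, write $\bar\eta=\tilde\eta-\eta$ and $\bar\rho=\tilde\rho-\rho$, and define
$$
\xi=(z,w)^\top,\qquad z(t)=\bar\eta(t)+\bar\rho(t),\qquad w(t)=\int_0^tx\,\bar\rho'(x)\,dx .
$$
Since $\bar\rho(A)=0$, integration by parts gives
$$
\bar\rho(s)=\frac{w(s)}s-\frac{w(A)}A-\int_s^A\frac{w(t)}{t^2}\,dt,\qquad
\log\frac{\tilde\lambda(u,s)}{\lambda(u,s)}=z(u)-\bar\rho(u)+\bar\rho(s). \tag{10}
$$
Hence $|\bar\rho(s)|\le2\|w\|_0/s$ and $\mathcal L(\tilde\lambda,\lambda)\le C\|\xi\|_0$.

We split the difference of densities as $f_{\tilde\theta}-f_\theta=e+b$. The term $e$ results from changing $\lambda$ to $\tilde\lambda$ at fixed $\vartheta$, and $b$ from then changing $\vartheta$ to $\tilde\vartheta$. By Lemma A.1,
$$
\|b(y,\cdot)\|_2\le C\Phi(y)\,|\tilde\vartheta-\vartheta| . \tag{11}
$$
For $v\in[0,1]$, let $\lambda^{(v)}=\lambda^{1-v}\tilde\lambda^v$, and let $D^{(v)}$ correspond to $(\vartheta,\lambda^{(v)})$. Suppressing $y$, put
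$$
G(a,s)=\int_0^1\lambda_a^{(v)}(s)\,D^{(v)}(a,s)\,dv .
$$

**Lemma A.2.** *Under A1–A2,*
$$
e(a)=\int_0^aV(a,t)\,\xi(t)\,dt, \tag{12}
$$
*where*
$$
V(a,t)=\Big(G(a,a-t),\ \int_0^1v\big\{\partial_sG(a,tv)+\partial_sG(a,a-tv)\big\}\,dv\Big).
$$
*The kernel $V$ is bounded and Lipschitz, with constant $C\Phi(y)$. Its diagonal $M(a)=V(a,a)$ is*
$$
M(a)=\Big(G(a,0),\ \frac{G(a,a)-G(a,0)}a\Big)\quad(a>0),\qquad M(0)=(c_1d_0,\ c_1rd_1+c_2d_0),
$$
*for some $c_1>0$ and $c_2\in\mathbb R$.*

*Proof.* Let $R(t)=G(a,t)-G(a,a-t)$. Integrating (7) along the path $\lambda^{(v)}$ gives
$$
e(a)=\int_0^a\{\bar\eta(a-s)+\bar\rho(s)\}G(a,s)\,ds=\int_0^az(t)G(a,a-t)\,dt+\int_0^a\bar\rho(t)R(t)\,dt .
$$
Put $K(t)=t^{-1}\int_0^tR=\int_0^1R(tv)\,dv$. Since $R$ is antisymmetric about $a/2$, we have $K(a)=0$. Also $w(0)=0$. Two integrations by parts therefore give
$$
\int_0^a\bar\rho R=-\int_0^at\bar\rho'(t)K(t)\,dt=-\int_0^aw'K=\int_0^awK' .
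$$
The function $K'$ is the second entry of $V$, which proves (12). For $a>0$ we have $K'(a)=R(a)/a$, and at $a=0$ the second entry is $\partial_sG(0,0)$. The remaining claims follow from Lemma A.1. ∎

After binning, differentiation of (12) gives
$$
|e'(a)-M(a)\xi(a)|\le C\int_0^a|\xi(t)|\,dt . \tag{13}
$$

### A.3 Proof of Theorem 4.1

Let $\mathcal P_l$ consist of the dyadic intervals of length $2^{-l}$ in $[-l,l)$ and the two remaining half-lines. These partitions are nested. An integrable function whose binned values vanish for every $l$ is zero almost everywhere.

*Step 1: a partition of full rank.* When $\tilde\theta=\theta$, the two entries of $M(a)$ are linearly independent functions of $y$, by A3. The null spaces of the binned matrices decrease with $l$ and have trivial intersection. The binned matrix therefore has rank two for large $l$. Full rank is an open condition that survives refinement, so by compactness one partition $\mathcal P_{l_0}$ works for all $(\theta,a)$. By the formula for $M(0)$, the binned $M(0)$ then has rank two for every pair $(\theta,\tilde\theta)$.

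*Step 2: identification.* Suppose that $f_{\tilde\theta}(\cdot\mid a)=f_\theta(\cdot\mid a)$ for all $a$. At $a=0$,
$$
f=k_0,\qquad \partial_af=\partial_ak_0+\lambda(0,0)\,d_0 . \tag{14}
$$
By A4, $\tilde\zeta=\zeta$ and $\tilde\lambda(0,0)=\lambda(0,0)$. Thus $\tilde\Lambda(a)-\Lambda(a)=O(a^2)$, and expanding (1) gives, in $L^1$,
$$
0=\{\tilde\Lambda(a)-\Lambda(a)\}\,d_0+\tfrac12\lambda(0,0)(\tilde r-r)a^2d_1+o(a^2).
$$
By A3, $\tilde r=r$. Hence $b=0$ and $e=0$.

Let $a^*$ be the largest age with $\int_0^{a^*}|\xi|=0$, and suppose that $a^*<A$. We claim that $M(a^*)$, binned on $\mathcal P_{l_0}$, has rank two. For $a^*=0$ this was shown in Step 1. For $a^*>0$, the functions $\bar\eta$ and $\bar\rho$ are opposite constants on $[0,a^*]$. Then $\lambda^{(v)}_{a^*}=\lambda_{a^*}$ for all $v$, so $M(a^*)$ is the same as for the pair $(\theta,\theta)$.

By continuity, $M$ has a bounded left inverse near $a^*$. Inequality (13) and Gronwall's lemma then force $\xi=0$ slightly beyond $a^*$, a contradiction. Thus $\xi=0$, and (10) gives $\tilde\theta=\theta$.

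*Step 3: stability.* We prove that, for some partition and some $C$,
$$
\delta(\theta,\tilde\theta):=|\tilde\vartheta-\vartheta|+\|\xi\|_0\le C\,\|m_{\tilde\theta}-m_\theta\|_1 . \tag{15}
$$
This implies (5). If it is false, then for each $l$ there is a pair $(\theta_l,\tilde\theta_l)$ with $\delta_l>l\,\|m_{\tilde\theta_l}-m_{\theta_l}\|_1$ on $\mathcal P_l$. On every fixed partition of our sequence we then have
$$
\|e_l+b_l\|_1=o(\delta_l). \tag{16}
$$
We pass to subsequences without comment. The $\delta_l$ are bounded, so compactness and Step 2 show that $\theta_l$ and $\tilde\theta_l$ converge to the same point $\theta$.

On $\mathcal P_{l_0}$, the matrices $M_l(a)$ converge uniformly to matrices of rank two. By (11), (13), (16) and Gronwall's lemma,
$$
\|\xi_l\|_0\le C\|e_l\|_1\le C|\tilde\vartheta_l-\vartheta_l|+o(\delta_l).
$$
It follows that $(\tilde\vartheta_l-\vartheta_l)/\delta_l\to(\dot\zeta,\dot r)\ne0$. We may also assume that $\{\tilde\lambda_l(0,0)-\lambda_l(0,0)\}/\delta_l\to\dot c$, and that $\xi_l/\delta_l$ converges weak-$*$ in $L^\infty$ to some $(\dot z,\dot w)^\top$.

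Divide (16) by $\delta_l$ and use (14). In the limit, the derivative of the map in A4 annihilates $(\dot\zeta,\dot c)$. Hence $\dot\zeta=0$ and $\dot r\ne0$. If $r$ is known, this is already a contradiction.

Otherwise, take the age $a$ supplied by A5. Passing to the limit in (12) and (16) gives
$$
\int_0^aV(a,t)\,(\dot z(t),\dot w(t))^\top dt+\dot r\,\partial_rf(\cdot\mid a)=0
$$
on every bin, and therefore for almost every $y$. Here $V$ is built from $G=\lambda_aD$. For $g\in C^1[0,a]$, put $\gamma=\lambda_ag$ and
$$
\mathcal J[g]=\int_0^a\dot z(t)\gamma(a-t)\,dt+\int_0^a\dot w(t)\int_0^1v\{\gamma'(tv)+\gamma'(a-tv)\}\,dv\,dt+\frac{\dot r}r\int_0^as\lambda_a(s)g'(s)\,ds .
$$
By (7), this continuous functional vanishes on the dense family in A5. Hence $\mathcal J=0$.

Now choose $\gamma(s)=(2s/a-1)^{2N}$. The second term of $\mathcal J$ is zero, because $\gamma$ is symmetric about $a/2$. As $N\to\infty$, the first term tends to zero. The last integral equals
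$$
a\gamma(a)-\int_0^a\gamma(s)\{1+s\lambda_a'(s)/\lambda_a(s)\}\,ds,
$$
which tends to $a$. Thus $\dot r=0$, a contradiction. This proves (15).

*Step 4: the converse.* Suppose that dependence holds at $(\theta,a_0)$. For the pair $(\theta,\theta)$, there is then a vector $\xi_0=(z_0,w_0)^\top\neq0$ with $M(a_0)\xi_0=0$. Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$. Keep $\vartheta$ fixed, and define $\tilde\theta$ through (10) by
$$
\xi(t)=\epsilon\,\xi_0\,\psi\{(t-a_0)/h\}.
$$
For fixed small $h$ and $\epsilon\to0$, we have $\tilde\theta\in\Theta$, and (13) gives $\|m_{\tilde\theta}-m_\theta\|_1\le C\epsilon h+o(\epsilon)$.

By (10), $\bar\eta$ and $\bar\rho$ are $O(\epsilon h)$ outside $[a_0-h,a_0+h]$. At $a_0$ they equal $\epsilon(z_0-w_0/a_0)$ and $\epsilon w_0/a_0$, up to $O(\epsilon h)$. These two values are not both zero, so $\mathcal L(\tilde\lambda,\lambda)\ge c\epsilon$ with $c$ independent of small $h$. Letting $\epsilon\to0$ and then $h\to0$ contradicts (5). ∎

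### A.4 Proof of Theorem 4.2

*Upper bound in (a).* Let $h$ be the width of an age band. By Lemma A.1, the bias of $\widehat m$ in $\|\cdot\|_1$ is $O(h^p)$. Each estimated coefficient has variance $O(1/n)$ and summands bounded by $Ch^{-1/2}$. Bernstein's inequality shows that the largest coefficient error has expectation $O(\sqrt{\log n/n})$. Since $\|P_k\|_1\le Ch^{-3/2}$ within its band,
$$
\mathbb E\|\widehat m-m_\theta\|_1\le C\big(h^p+\sqrt{\log n/(nh^3)}\big)\le C\varepsilon_n .
$$
Also $|\chi^{(i)}(a)|\le C\max(a,h_n)^{-1-i}$ for $i\le2$. The unbiased estimator $\widehat\ell$ therefore has standard deviation at most $C(nh_n^5)^{-1/2}=Ch_n^p$.

Thus $\mathbb E\,Q(\theta)\le C$ at the true parameter. The criterion is continuous on the compact set $\Theta$, so a measurable minimiser exists. Since $Q(\widehat\theta)\le Q(\theta)$,
$$
\mathbb E\|m_{\widehat\theta}-m_\theta\|_1\le C\varepsilon_n,\qquad \mathbb E|\ell_{\widehat\theta}-\ell_\theta|\le Ch_n^p . \tag{17}
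$$
The first bound and (5) give the upper bound in (a).

*Upper bound in (b).* Take $\tilde\theta=\widehat\theta$, and put $E=m_{\widehat\theta}-m_\theta$ and $\epsilon=\|E\|_1$. By (15), $\|\xi\|_0+|\widehat\vartheta-\vartheta|\le C\epsilon$. The moment conditions on $\omega$ give
$$
-\bar\rho(0)+O(h_n^p)=\int_0^A\bar\rho'(t)\,\omega(t/h_n)\,dt=\int_0^Aw'\chi=\frac{w(A)}A-\int_0^Aw\chi' . \tag{18}
$$
By (11), (13) and the Lipschitz property of $M$,
$$
E'(t)=M(0)\xi(t)+b'(0)+O(t\epsilon).
$$
Multiply by $\chi'$ and integrate. We have $\int\chi'=1/A$ and $\int t|\chi'(t)|\,dt=O(\log n)$. Also $\int E'\chi'=-\int E\chi''+O(\epsilon)$. Hence
$$
M(0)\int_0^A\xi\chi'=-(\ell_{\widehat\theta}-\ell_\theta)+O(\epsilon\log n).
$$
By Step 1 of Section A.3 and compactness, $M(0)$ has a uniformly bounded left inverse, since we may take the partition to refine $\mathcal P_{l_0}$. Together with (18), this gives
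$$
|\bar\rho(0)|\le C\big(|\ell_{\widehat\theta}-\ell_\theta|+\epsilon\log n+h_n^p\big).
$$
The upper bound now follows from (10), (17) and $\varepsilon_n\log n=o(h_n^p)$.

*Lower bounds.* We use the testing bounds of Tsybakov (2009, Theorems 2.2 and 2.5). Suppose that $N+1$ parameter values are pairwise at least $2\delta$ apart. The minimax risk is then at least a constant times $\delta$ in either of two cases: $N=1$ and the Kullback–Leibler divergence between the two samples is bounded, or $N\ge2$ and all divergences from one reference value are at most $(\log N)/10$.

Fix $\vartheta=(\zeta^*,r_0)$ and take $\eta=\rho=0$ as the reference. Let
$$
\Xi(a)=\int_0^a\xi=\Big(\int_0^az(t)\,dt,\ \int_0^a(2t-a)\bar\rho(t)\,dt\Big)^\top .
$$
Integrating (12) by parts gives $|e(y,a)|\le C\Phi(y)\{|\Xi(a)|+\int_0^a|\Xi|\}$. We have $f\ge e^{-A}k_0$, and the Kullback–Leibler divergence is bounded by the $\chi^2$ divergence. By A2, the divergence between the samples is therefore at most
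$$
Cn\int_0^A|\Xi(a)|^2\,da . \tag{19}
$$
Choose a smooth even function $\psi$ supported in $(-1,1)$, with $\psi(0)=1$ and $\int_0^1\psi=\int_0^1x\psi(x)\,dx=0$. Let $\epsilon>0$ be a small constant.

For (a), put $h=(\log n/n)^{1/(2p+3)}$ and take $\tilde\eta=0$ and $\tilde\rho_k(s)=\epsilon h^p\psi\{(s-s_k)/h\}$. The centres $s_k\in[A/4,A/2]$ are $2h$ apart, so there are of order $1/h$ of them. These alternatives belong to $\Theta$ and are pairwise at least $c\epsilon h^p$ apart in $\mathcal L$. Each $\Xi$ vanishes outside $[s_k-h,s_k+h]$ and is $O(\epsilon h^{p+1})$ there. Thus (19) is at most $C\epsilon^2\log n$, which proves the lower bound for small $\epsilon$.

For (b), take $\tilde\rho(t)=-\tilde\eta(t)=\epsilon h_n^p\psi(t/h_n)$. Then $z=0$. The second component of $\Xi$ vanishes outside $[0,h_n]$ and is $O(h_n^{p+2})$ there. Thus (19) is at most $Cnh_n^{2p+5}=C$, while $\log\tilde\lambda(u,0)=\epsilon h_n^p$ once $h_n<u$. ∎

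### A.5 Proof of Proposition 4.3

Let $\pi(a)=P(Y\in S\mid a)$, and let a subscript $S$ denote integration over $y\in S$. The value $\pi(0)$ does not depend on $\lambda$. By (9) with $l=1$, the series in (1) is an everywhere convergent series of bounded multilinear maps in $(e^\eta,e^\rho)$. Hence $(\eta,\rho)\mapsto\pi'$ is continuously differentiable from $C[0,A]\times C^1[0,A]$ to $C[0,A]$.

By (7), with $G=\lambda_aD$, its derivative in $\eta$ sends $z$ to
$$
G_S(a,0)\,z(a)+\int_0^az(t)\,\partial_a\{G_S(a,a-t)\}\,dt .
$$
Since $G_S(a,0)$ never vanishes, this is an invertible Volterra operator of the second kind. The implicit function theorem gives a continuous $\tilde\eta$, close to $\eta$, with $\tilde\pi=\pi$.

It remains to prove smoothness. Summing (8) gives
$$
\pi'(a)=e^{\tilde\eta(a)+\tilde\rho(0)}\tilde D_S(a,0)+\mathcal R(a).
$$
Both $\tilde D_S(a,0)$ and $\mathcal R(a)$ are built from integrals $I$ with $F_i=e^{\tilde\eta}$, smooth $g_i$, and kernels having $p$ derivatives. By closeness, $\tilde D_S(a,0)$ is bounded away from zero. If $\|\tilde\eta\|_{l-1}<\infty$ with $l\le p$, then (9) and $\|\pi'\|_p<\infty$ show that $\|\tilde\eta\|_l<\infty$. Induction completes the proof. ∎

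## Appendix B. Verification of the assumptions for the Beta boosting model

Put $\Delta=\mu_1-\mu_0$, $\kappa=\sigma_0^2-\sigma_1^2$ and $g(x)=\Delta x-\kappa x^2/2$. Under (2),
$$
\mathbb E\,e^{xY}=e^{\mu_0x+\sigma_0^2x^2/2}\ \mathbb E\,e^{g(x)T}. \tag{20}
$$
We read the assay parameters from the tail of this function and from the roots of $g$. A related tail argument is used by Dharmawan and Chin (2026). The use of the roots reflects the symmetry of variance–mean mixtures exploited by Belomestny and Panov (2017).

**Lemma B.1.** *Suppose that A1 holds, with $\zeta$ in a compact convex subset of $\{\mu_0<\mu_1,\ 0<\sigma_1<\sigma_0,\ \alpha,\beta>0\}$. Then the Beta boosting model satisfies A2–A5. It also satisfies the hypothesis of Proposition 4.3 for $S=(y_0,\infty)$ whenever $y_0\le\mu_1$.*

*Proof.* **A2.** Let $\bar\sigma$ be the largest admissible $\sigma_0$. The Gaussian density in (2), and its derivatives of any fixed order in $t$ and the assay parameters, are bounded by $Ce^{-y^2/(3\bar\sigma^2)}$. Differentiating $k_j$ in $\tau$, $\alpha$ and $\beta$ introduces factors bounded by a constant times
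$$\Big\{1+\sum_{i\le j}(1+B_i+|\log U_i|)\Big\}^{p+1}.$$
Their expectation is $O((j+1)^{p+1})$. We may therefore take $\Phi(y)=Ce^{-y^2/(3\bar\sigma^2)}$, and any $\zeta^*$ with $\sigma_0=\bar\sigma$.

**A3.** The function $\mathbb E[Y^k\mid T=t]$ is a polynomial in $t$ with leading term $\Delta^kt^k$. There is therefore a polynomial $\varphi_k$ with $\mathbb E[\varphi_k(Y)\mid T]=(1-T)^k=e^{-kX}$. An additional infection adds an independent term $Be^{-rs}$ to $X$, so
$$
\int\varphi_k(y)D(y;a,s)\,dy=-\mathbb E[e^{-kX}\mid a]\ c_k(s),\qquad c_k(s)=\mathbb E\big[1-\exp(-kBe^{-rs})\big]. \tag{21}
$$
If $D(\cdot\,;a,0)$ and $D(\cdot\,;a,a)$ were dependent, $c_k(a)/c_k(0)$ would not depend on $k$. But this ratio is below one and tends to one as $k\to\infty$.

Similarly, dependence of $d_0$ and $d_1$ would make $\mathbb E[kBe^{-kB}]/c_k(0)$ constant in $k$. This ratio is positive and tends to zero.

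**A4.** The density $k_0$ does not depend on age and determines $\mu_0$ and $\sigma_0$. Let $\Psi(v)=\mathbb E\,e^{vU}$. By (20), $cd_0$ then determines the function $c\{\Psi(g(x))-1\}$. Its limit at $-\infty$ is $-c$, and its only non-zero root is $2\Delta/\kappa$. We thus recover $c$, $\kappa/\Delta$ and the law of $\Delta U$. The support of this law gives $\Delta$, and the remaining parameters follow.

Now let dots denote a direction annihilated by the derivative. Then $\dot\mu_0=\dot\sigma_0=0$, and
$$
\dot c\,\{\Psi(g)-1\}+c\,\{\dot\Psi(g)+\Psi'(g)\,\dot g\}=0 .
$$
As $x\to-\infty$ we have $\dot g=O(|g|)$, because $\kappa>0$. Moreover $\Psi(g)$, $\dot\Psi(g)$ and $g\Psi'(g)$ tend to zero by dominated convergence. Hence $\dot c=0$.

At $x=2\Delta/\kappa$, the equation gives $\dot g=0$. The quadratics $g$ and $\dot g$ thus share two roots, so $\dot g=\epsilon g$ for some $\epsilon$. It follows that $\dot\Psi(v)+\epsilon v\Psi'(v)=0$ for all $v$. Comparing Taylor coefficients, and using $\mathbb E\,U^{k+1}/\mathbb E\,U^k=(\alpha+k)/(\alpha+\beta+k)$, we obtain
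$$
\epsilon+\frac{\dot\alpha}{\alpha+k}-\frac{\dot\alpha+\dot\beta}{\alpha+\beta+k}=0,\qquad k=0,1,2,\dots
$$
Therefore $\epsilon=\dot\alpha=\dot\beta=0$, and the direction is zero.

**A5.** Fix any $a>0$. By (21), it suffices to show that a continuous linear functional $\mathcal J$ on $C^1[0,a]$ vanishes if $\mathcal J[c_k]=0$ for all positive integers $k$. The function $\mathcal J[c_k]/(1+k)$ is bounded and analytic on $\operatorname{Re}k>0$. Its zeros at the integers violate the Blaschke condition, so it is identically zero.

The variable $B$ has all moments, so differentiating from the right at $k=0$ gives $\mathcal J[e^{-jrs}]=0$ for every $j\ge1$. These functions span a dense subspace of $C^1[0,a]$, by polynomial approximation in $e^{-rs}$.

**Cut-offs.** Let $\mu(t)$ and $\sigma^2(t)$ be the mean and variance in (2). The derivative of $\{\mu(t)-y_0\}/\sigma(t)$ has the sign of $\Delta\sigma^2(t)+\kappa\{\mu(t)-y_0\}/2$. For $y_0\le\mu_1$, this is at least $\Delta\sigma_1^2>0$. A fresh infection strictly increases $T$, and hence strictly increases $P(Y>y_0)$. ∎

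## Appendix C. Proofs of the results in Section 5

In both theorems, $0<P(T=0\mid a)=e^{-\Lambda(a)}<1$ for $a>0$. As $x\to-\infty$, the last factor in (20) tends to $P(T=0\mid a)$. The law of $Y$ at one age therefore determines $\mu_0$ and $\sigma_0$, and hence that factor itself. The factor equals one exactly where $g(x)=0$, which determines $\kappa/\Delta$. It then gives the Laplace transform of $\Delta T$. Thus *the law of $Y$ at age $a$ determines $\mu_0$, $\sigma_0$, $\kappa/\Delta$ and the law of $\Delta T$ at that age.*

### C.1 Proof of Theorem 5.1

Let $W_s$ be the waning flow and put $t_a=W_a(b)$. This is the smallest positive point in the support of $T$ at age $a$. For $0<\epsilon<a$, consider
$$
p_\epsilon(a)=\frac{P(0<T\le t_{a-\epsilon}\mid a)}{P(T=0\mid a)} .
$$
This ratio is unchanged when $T$ is multiplied by $\Delta$, so it is determined by the observed laws.

The event in the numerator requires that no infection occurred after age $\epsilon$. It also requires that the first infection, at age $u\le\epsilon$, satisfied $W_{\epsilon-u}(U)\le b$. If there was only one infection, these conditions are sufficient. The resulting upper and lower bounds differ by a factor $e^{O(\epsilon)}$. As $\epsilon\to0$,
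$$
p_\epsilon(a)=\{1+o(1)\}\,e^{\eta(0)+\rho(a)}\int_0^\epsilon P\{W_v(U)\le b\}\,dv .
$$
The integral is positive and does not depend on $a$. Hence $p_\epsilon(a)/p_\epsilon(A)\to e^{\rho(a)}$.

Finally, $\Lambda(a)=-\log P(T=0\mid a)$ is known, and
$$
\Lambda'(a)=e^{\rho(0)}e^{\eta(a)}+\int_0^ae^{\eta(u)}\,(e^\rho)'(a-u)\,du .
$$
This Volterra equation has a unique solution $e^\eta$. ∎

### C.2 Proof of Theorem 5.2

The variable $X$ is compound Poisson and unbounded. The support of $\Delta T$ therefore has upper endpoint $\Delta$, which determines the remaining assay parameters and the law of $X$. That law determines its Lévy measure. We thus know $\Lambda(a)$ and the law of $B\exp\{-R\,\tau(S_a)\}$, where $S_a$ has density $\lambda_a/\Lambda(a)$ and is independent of $(B,R)$.

*(a)* Put $c_{k,i}=\mathbb E[(\log B)^kR^i]$ and $M_i(a)=\mathbb E\,\tau(S_a)^i$. For every $j\geq1$, we know the function
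$$
\mathbb E\{\log B-R\,\tau(S_a)\}^j=\sum_{i=0}^j\binom ji(-1)^ic_{j-i,i}\,M_i(a).
$$
Since $\lambda$ is continuous and positive, $M_i(a)\sim a^i/(i+1)$ as $a\to0$.

We argue by induction on $j$, starting from $M_0=1$. Suppose that $M_0,\dots,M_{j-1}$ are known. For $i=0,\dots,j$ in turn, subtract the terms already determined, divide by $a^i$, and let $a\to0$. This gives $c_{j-i,i}$. Since $c_{0,j}=\mathbb E\,R^j>0$, the identity then gives $M_j(a)$ for every $a$.

The moments $c_{k,i}$ determine the law of $(\log B,R)$, and the $M_j(a)$ determine the law of the bounded variable $\tau(S_a)$. The upper endpoint of its support is $\tau(a)$. This identifies $\tau$, then the law of $S_a$, and hence $\lambda_a$.

*(b)* Here we know the law of $J=Be^{-rS_a}$. We have $P(B>x)\asymp e^{-\beta x}$ as $x\to\infty$, and $P(B\le x)\asymp x^\alpha$ as $x\to0$. Since $S_a$ has support $[0,a]$,
$$
\beta=-\lim_{x\to\infty}\frac{\log P(J>x)}x,\qquad \alpha=\lim_{x\to0}\frac{\log P(J\le x)}{\log x}.
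$$
The ratios $\mathbb E\,J^k/\mathbb E\,B^k$ then determine the law of $e^{-rS_a}$. The lower endpoint of its support is $e^{-ra}$, which gives $r$ and then $\lambda_a$.

*(c)* Let $(u_0,s_0)$ be the interior point. Take a smooth function $\psi(u,s)$, supported in the interior of the triangle, with $\psi(u_0,s_0)=1$. Compare $\lambda=1$ with
$$
\tilde\lambda(u,s)=1+\epsilon h^p\,\psi(u,s)\cos\{(s-s_0)/h\}.
$$
For a small constant $\epsilon$ and all $h\le1$, both belong to the class.

In the Beta boosting model, $D(y;a,s)$ depends on $s$ only through the added term $Be^{-rs}$. Its $N$th derivative in $s$ is therefore bounded by $C_Ne^{-y^2/(3\sigma_0^2)}$, whatever the intensity. Integrate (7) along the segment from $\lambda$ to $\tilde\lambda$, and then integrate by parts $N$ times in $s$. This gives
$$
|\tilde f(y\mid a)-f(y\mid a)|\le C_Nh^Ne^{-y^2/(3\sigma_0^2)} .
$$
As in Section A.4, the divergence between the samples is at most $C_Nnh^{2N}$. With $h=n^{-1/(2N)}$, the two-point bound shows that the minimax risk is at least $c_Nn^{-p/(2N)}$. Since $N$ is arbitrary, the claim follows. ∎
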